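# Distinct Degrees in Graphon Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large network some degree values are shared by several nodes, while others are never taken. We ask which values occur in a graphon mixture, and how often. With the standard random join, the multiplicities of nearby degree values in the dense part are asymptotically independent Poisson variables, for every graphon. Hence $n$ dense nodes have at most $(1-1/e+o(1))n$ distinct degrees, and this is sharp. Smaller joins reveal a second law. Each one-parameter family of deterministic neighborhoods contributes an independent boson process, whose multiplicities are geometric. We find the limit at every join size for a class containing all graphons of bounded variation. For arbitrary graphons we prove a sharp lower bound on the probability that two degrees tie, and show that equality forces the Poisson law.

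## 1 Introduction

The degrees of a graph with $n$ nodes can be read at two resolutions. At the coarse resolution we divide them by $n$ and draw a histogram. At the fine resolution we count the nodes of degree exactly $k$. For a graph sampled from a graphon $W$, the coarse picture is given by the degree function $D(x)=\int_0^1W(x,y)\,dy$. The number of distinct degrees belongs to the fine picture.

The fine picture matters for the graphon mixtures of Kandanaarachchi & Ong (2025). A $(U,W)$-mixture joins a dense graph sampled from $W$ to a union of stars generated by a disjoint clique graphon $U$. Their Procedure 6.1 locates the hubs by fitting lines to the *unique* degree values. Its analysis uses the statement that, when $D$ is continuous, most unique degrees of the dense part are consecutive integers. This raises our question: what does the set of degrees of a mixture look like?

Without a join, $D$ does not settle the answer. The threshold graphon $\mathbf 1\{x+y>1\}$ produces about $n/2$ distinct degrees (Diaconis et al. 2008). We will see that multiplying it by a constant just below one raises this number to about $0.632n$. The reason is that nodes with similar deterministic neighborhoods gain and lose neighbors together, so their degrees bunch. Independent noise, from the edges or from the join, removes the bunching.

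We make three contributions: (1) for the standard join we prove a Poisson limit with no assumption on $W$, and show that the statement about consecutive integers fails; (2) for joins of any size, including none, we identify the limit in terms of Poisson and boson processes under a mild regularity condition; (3) for arbitrary graphons we show that a single number, the tie probability, can certify the whole Poisson limit. The proofs are in the Appendix.

## 2 Degrees of graphon mixtures

We index a mixture by the size $n$ of its dense part, and use the following instance of the joining rules of Kandanaarachchi & Ong (2025).

**Definition 2.1 (Mixture).** Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $U$ have mass-partition $(p_1,p_2,\dots)$ with $\sum_jp_j=1$.

1. The *dense part* $G_d$ has nodes $1,\dots,n$ with independent uniform labels $X_v\in[0,1]$. Nodes $u,v$ are adjacent independently with probability $W(X_u,X_v)$.
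2. The *sparse part* has $m_s\ge1$ edges, each placed independently in star $j$ with probability $p_j$.
3. The *join* has $J$ edges. Each independently connects a uniform dense node to a uniform sparse node, and repeated edges count towards degrees. The number $J$ may depend on $G_d$, and $J\le Cn^2$.

The *standard join* has $J=\lfloor c\,e(G_d)\rfloor$ for a constant $c>0$. Let $N_k$ be the number of dense nodes whose degree in the mixture is $k+\lfloor J/n\rfloor$. Let $R_n=\#\{k:N_k>0\}$.

**Proposition 2.2.** If $m_s=O(n^2)$, the nodes of the sparse part take $o(n)$ distinct degrees, in probability.

In this range our formulas for $R_n/n$ therefore apply to the whole mixture, whatever $U$ is.

**Definition 2.3 (Degree density).** For measurable $S\subseteq[0,1]$, let $\nu_S$ be the image under $D$ of Lebesgue measure on $S$. Let $f_S$ be the density of its absolutely continuous part, and put $f=f_{[0,1]}$. Fix a null set that carries the singular part of $\nu_{[0,1]}$. A label $x$ is *regular* if $D(x)$ lies outside this set.

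### 2.1 Local limits of degrees

A function of a sequence is *local* if it depends on finitely many coordinates.

**Definition 2.4 (Local limit).** For $t\in[0,1]$, let $P_t$ be the law of a stationary ergodic sequence $M=(M_j)_{j\in\mathbb Z}$ of non-negative integers, measurable in $t$. The degrees have *local limit* $(P_t)$ if
$$\int_0^1w(t)\,F(N_{\lfloor nt\rfloor+\cdot})\,dt\longrightarrow\int_0^1w(t)\,E_tF(M)\,dt\tag{1}$$
in probability, for every bounded measurable $w$ and bounded local $F$.

That is, in a single large graph, patterns near degree $nt$ occur with the frequencies prescribed by $P_t$. In particular $R_n/n\to\int_0^1P_t(M_0>0)\,dt$ (Lemma A.1).

**Definition 2.5 (Cox and boson processes).** In the *Cox process* with random intensity $(\Lambda_j)$, the $M_j$ are conditionally independent Poisson variables with means $\Lambda_j$. A constant intensity gives the *Poisson process*. For $0\le\theta<1$, let $\xi$ be a centered, circularly symmetric complex Gaussian sequence with
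$$E\,\xi_i\overline{\xi_j}=\theta^{|i-j|/2},$$
where $0^0=1$. The *boson process* with mean $\lambda$ and memory $\theta$ is the Cox process with intensity $\lambda|\xi_j|^2$.

Boson processes go back to Macchi (1975). Each $M_j$ is geometric with mean $\lambda$, so it vanishes with probability $1/(1+\lambda)$.

### 2.2 Related work

The distribution function of graphon degrees is studied by Bickel et al. (2011), Delmas et al. (2021) and Lunde & Lahiri (2026). Their limit theorems do not resolve single degree values. Penrose (2018) and Gacitúa Fuentes et al. (2026) obtain Poisson laws for nodes of fixed small degree. Lin & Reinert (2012) approximate joint degree counts when the edges are independent. Krapivsky & Redner (2013) study distinct degrees in growing power-law networks.

The closest work is Diaconis et al. (2008). They show that $\mathbf 1\{x+y>1\}$ generates the uniform unlabeled threshold graph. They describe its degree classes by geometric variables, using a binary code special to threshold graphs (their Theorem 2.4 and Section 7). In our terms this is one boson process with mean one and memory zero. We know of no earlier local limit for the bulk degrees of a general class of graphons.

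Two ideas in our proofs are borrowed. The link between occupation times of Markov chains and permanental processes is classical (see Eisenbaum & Kaspi 2009). To prove independence we use the box inequality, as in Gowers (2007).

## 3 Mixtures with a large join

For $W\ne0$, the standard join has order $n^2$ edges. In this case only the degree density matters.

**Theorem 3.1 (Poisson law).** Let $W$ be any graphon, and suppose $P(J\ge cn^2)\to1$ for some $c>0$. Then the local limit at $t$ is the Poisson process with intensity $f(t)$.

**Corollary 3.2.** Under the same assumption, in probability,
$$\frac{R_n}{n}\longrightarrow\int_0^1\big(1-e^{-f(t)}\big)\,dt\le1-\frac1e ,$$
with equality for the threshold graphon. If $f\ne0$, the proportion of occupied values $k$ for which $k+1$ is also occupied tends to
$$\frac{\int_0^1(1-e^{-f})^2}{\int_0^1(1-e^{-f})}<1.\tag{2}$$

The bound $1-1/e$ follows from Jensen's inequality and $\int f\le1$. Section 6 gives continuous graphons for which (2) is arbitrarily small.

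## 4 Mixtures with a join of any size

When the join is small, it matters whether a label determines its neighborhood. Call $x$ *sharp* if $W(x,y)\in\{0,1\}$ for almost every $y$, and *soft* otherwise.

**Definition 4.1 (Strands and rectifiable graphons).** A *strand* is a family $(A_t)_{t\in[0,1]}$ of measurable subsets of $[0,1]$ with
$$|A_t|=t,\qquad|A_t\triangle A_{t'}|\le C|t-t'|$$
for some $C$. Its *speed* $\operatorname{sp}(t)=\lim_{u\to0}|A_{t+u}\triangle A_t|/|u|$ exists almost everywhere (Lemma C.1). Its *memory* is
$$\theta(t)=\frac{\operatorname{sp}(t)-1}{\operatorname{sp}(t)+1}.$$
A label $x$ *lies on* the strand if $W(x,\cdot)=\mathbf 1_{A_{D(x)}}$ almost everywhere. The graphon is *rectifiable* if almost every sharp regular label lies on one of countably many strands.

Nothing is required of the soft labels.

**Proposition 4.2.** If $x\mapsto W(x,\cdot)$ has bounded variation as a map from $[0,1]$ to $L^1$, then $W$ is rectifiable.

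This covers monotone graphons, and piecewise Lipschitz graphons with a bounded number of jumps on each horizontal line.

Number the strands $a=1,2,\dots$, and assign each sharp regular label to the first strand on which it lies. Let $\lambda_a$ be the degree density of the labels assigned to strand $a$, and let $\theta_a$ be its memory. Let $f_0$ be the degree density of the soft labels. Thus $f=f_0+\sum_a\lambda_a$.

**Theorem 4.3 (Poisson–boson law).** Let $W$ be rectifiable, and let $J/n\to\gamma\in[0,\infty]$ in probability.

1. If $\gamma<\infty$, the local limit at $t$ is the Cox process with intensity
$$\Lambda_j=f_0(t)+\sum_a\lambda_a(t)\sum_{i\ge0}\frac{e^{-\gamma}\gamma^i}{i!}\,|\xi^a_{j-i}|^2 .$$
Here the $\xi^a$ are independent Gaussian sequences as in Definition 2.5, with memories $\theta_a(t)$.
2. If $\gamma=\infty$, the local limit at $t$ is the Poisson process with intensity $f(t)$.

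That is, the degrees of a $W$-random graph are locally a Poisson process plus one independent boson process per strand. The join starts to erase this structure when it has order $n$ edges.

**Corollary 4.4.** For rectifiable $W$ and $\gamma=0$, in probability,
$$\frac{R_n}{n}\longrightarrow\int_0^1\Big(1-e^{-f_0(t)}\prod_a\frac1{1+\lambda_a(t)}\Big)\,dt .$$
For every $\gamma$, the limit of $R_n/n$ is at most $\int_0^1(1-e^{-f})\le1-1/e$.

The last statement holds because $Ee^{-\Lambda_0}\ge e^{-f(t)}$.

The symmetry of $W$ is essential. The directed kernel $\mathbf 1\{y<x\}$ has the same rows as a threshold graphon, up to reflection, but all $n$ of its out-degrees are distinct. Lemma C.1(c) is the step that excludes such behavior.

## 5 Ties in arbitrary graphons

In this section $J=0$ and $W$ is arbitrary. For measurable $S$, put
$$\tau_n(S)=n\,P\big(X_1,X_2\in S,\ \deg1=\deg2\big).$$

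**Theorem 5.1 (Minimal ties force the Poisson law).** Always $\liminf_n\tau_n(S)\ge\int f_S^2$. If $\tau_n(S)\to\int f_S^2<\infty$, then the degrees of the nodes with labels in $S$ have the Poisson local limit with intensity $f_S(t)$.

As for quasirandom graphs (Chung et al. 1989), one extremal statistic determines all the others. The hypothesis concerns only two nodes, so it is easy to check. Let
$$\rho(x,x')=\int_0^1\big[W(x,y)(1-W(x',y))+W(x',y)(1-W(x,y))\big]\,dy$$
be the probability that a random node is adjacent to exactly one of two nodes labeled $x,x'$.

**Definition 5.2 (Scattered set).** A set $S$ is *scattered* if there are $C,\alpha>0$ such that, for all $\delta,u>0$,
$$\big|\{(x,x')\in S^2:\rho(x,x')\le\delta,\ |D(x)-D(x')|\le u\}\big|\le C\delta^\alpha u .$$

**Corollary 5.3.** If an increasing union of scattered sets contains almost all regular labels, then the local limit is Poisson with intensity $f(t)$.

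For example, identify the label space with an open subset of $\mathbb R^d$, $d\ge2$, carrying a bounded density. Suppose that $D$ is $C^1$ with nonzero gradient, and that $\rho(x,x')\ge c\|x-x'\|$ on each compact set. Then compact sets are scattered, with $\alpha=d-1$. So sharp graphons of this kind have Poisson degrees, in contrast to their one-dimensional counterparts.

**Proposition 5.4.** (a) For every graphon and every $n\ge2$, $ER_n\le5n/6$. (b) There is a graphon for which $ER_n/n$ does not converge.

By (b), Theorem 4.3 cannot hold without some regularity assumption.

## 6 Examples

Table 1 evaluates Corollaries 3.2 and 4.4.

*Table 1: Limits of $R_n/n$.*

| $W(x,y)$ | No join | Standard join |
|---|---|---|
| $\mathbf 1\{x+y>1\}$ | $1/2$ | $1-1/e$ |
| $p\,\mathbf 1\{x+y>1\}$, $0<p<1$ | $p(1-e^{-1/p})$ | $p(1-e^{-1/p})$ |
| $\mathbf 1\{\lvert x-y\rvert\le r\}$, $r\le1/2$ | $3r/4$ | $(1-e^{-2})r$ |
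| $\mathbf 1\{x/2\le y\le2x\}$ | $2/5$ | $\approx0.476$ |
| $e^{-(x+y)}$ | $\approx0.359$ | $\approx0.359$ |

For the first graphon, a join with $J/n\to\gamma$ gives the limit $1-\prod_{i\ge0}(1+e^{-\gamma}\gamma^i/i!)^{-1}$. The fourth graphon has a strand with $\lambda=2/3$ and $\theta=1/4$, so neighboring multiplicities are correlated. The fifth is used in the experiments of Kandanaarachchi & Ong (2025). About a tenth of the integers in its degree range are missed.

Finally, let $W(x,y)=(g(x)+g(y))/2$ with $g(x)=\max(0,1-x/\varepsilon)$ and $0<\varepsilon<1$. This graphon is continuous and all its labels are soft. We have $f=2\varepsilon$ on an interval of length $1/2$, and $f=0$ elsewhere. With or without a join, the proportion (2) equals $1-e^{-2\varepsilon}$. So the statement about consecutive integers in the proof of their Lemma E.2 is false in general. We make no claim about the slope comparison for which it is used.

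## 7 Conclusions

We have described the degrees of graphon mixtures at the resolution of single values. Under the standard join the answer is Poisson for every graphon. Under smaller joins, each strand of a rectifiable graphon contributes a boson component.

One case remains open. For a graphon covered by neither Theorem 4.3 nor Theorem 5.1, and with no join, we prove only the upper bound $5/6$ on the expected proportion of distinct degrees. We conjecture that $1-1/e$ is the correct asymptotic bound there too.

## References

Bickel, P. J., Chen, A. & Levina, E. (2011), 'The method of moments and degree distributions for network models', *Ann. Statist.* **39**.

Chung, F. R. K., Graham, R. L. & Wilson, R. M. (1989), 'Quasi-random graphs', *Combinatorica* **9**.

Delmas, J.-F., Dhersin, J.-S. & Sciauveau, M. (2021), 'Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon', *Random Structures Algorithms* **58**.

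Diaconis, P., Holmes, S. & Janson, S. (2008), 'Threshold graph limits and random threshold graphs', *Internet Math.* **5**. arXiv:0908.2448.

Eisenbaum, N. & Kaspi, H. (2009), 'On permanental processes', *Stochastic Process. Appl.* **119**.

Gacitúa Fuentes, C., Kiwi, M. & Pavez-Signé, M. (2026), 'Graphon hitting times: connectivity and minimum degree', arXiv:2611.33540.

Gowers, W. T. (2007), 'Hypergraph regularity and the multidimensional Szemerédi theorem', *Ann. of Math.* **166**.

Kandanaarachchi, S. & Ong, C. S. (2025), 'Graphon mixtures', arXiv:2505.13864.

Krapivsky, P. L. & Redner, S. (2013), 'Distinct degrees and their distribution in complex networks', *J. Stat. Mech.*

Le Cam, L. (1960), 'An approximation theorem for the Poisson binomial distribution', *Pacific J. Math.* **10**.

Lin, K. & Reinert, G. (2012), 'Joint vertex degrees in the inhomogeneous random graph model $\mathcal G(n,\{p_{ij}\})$', *Adv. Appl. Probab.* **44**.

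Lovász, L. (2012), *Large Networks and Graph Limits*, AMS.

Lunde, R. & Lahiri, S. (2026), 'Uniform central limit theorems for degree distributions of sparse graphon models', arXiv:2611.06892.

Macchi, O. (1975), 'The coincidence approach to stochastic point processes', *Adv. Appl. Probab.* **7**.

Penrose, M. D. (2018), 'Inhomogeneous random graphs, isolated vertices, and Poisson approximation', *J. Appl. Probab.* **55**.

Petrov, V. V. (1975), *Sums of Independent Random Variables*, Springer.

## Appendix A: Tools

Constants $c,C$ may change from line to line. Besides standard concentration inequalities we use the following facts.

* **Kolmogorov–Rogozin inequality** (Petrov 1975). If independent integer variables have largest atoms $1-q_i$, their sum has largest atom at most $C(\sum q_i)^{-1/2}$.
* **Local limit theorem** (Petrov 1975). The point probabilities of a sum of $n$ i.i.d. integer steps differ from the matching Gaussian density by $o(n^{-1/2})$. This is uniform over step laws with bounded third absolute moment that give mass at least $c$ to each of two consecutive integers.
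* **Poisson approximation** (Le Cam 1960). If independent points fall in a window with probabilities $p_v$, their counts there are within total variation $\sum p_v^2$ of independent Poisson variables with the same means. If point $v$ has law $\phi_v$, these errors, summed over all windows of $L$ consecutive integers, are at most
$$L^2\sum_v\max_i\phi_v(i).\tag{3}$$

Chernoff bounds also give, in probability,
$$\max_{v\le n}\big|\deg v-J/n-nD(X_v)\big|=o(n).\tag{4}$$

A *pattern* specifies finitely many consecutive counts. A set $S$ of regular labels is *trimmed* if $f_S$ is bounded, its rows $W(x,\cdot)$ form a totally bounded subset of $L^1$, and $|D-1/2|$ is bounded away from zero on $S$. Finite Borel measures on $L^1$ are tight. So any set of regular labels can be trimmed by removing arbitrarily small measure.

**Lemma A.1 (Reductions).**

(a) It suffices to prove (1) in expectation, for pattern indicators $F$ and for weights $w$ whose span is dense in $L^1$.

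(b) Statement (1) implies $R_n/n\to\int_0^1P_t(M_0>0)\,dt$.

(c) In Theorems 3.1 and 4.3 and Corollary 5.3, we may omit from the counts all irregular labels and a set of regular labels of arbitrarily small measure. The omitted nodes stay in the graph.

(d) We may assume that, given $G_d$, the dense nodes receive independent Poisson$(J/n)$ numbers of joining edges.

*Proof.* (a) Convergence in expectation extends to all $w$ by boundedness. It extends to all bounded local $F$ because the limiting pattern probabilities sum to one. Let $F_H$ be the average of $H$ consecutive shifts of $F$. Translation is continuous in $L^1$, so replacing $F$ by $F_H$ changes the left side of (1) by $o(1)$. Moreover
$$E\int_0^1\big(F_H(N_{\lfloor nt\rfloor+\cdot})-E_tF\big)^2dt\to\int_0^1\operatorname{Var}_t(F_H)\,dt .$$
By ergodicity the right side tends to zero as $H\to\infty$.

(b) By (4), only $o(n)$ occupied values lie outside $[0,n)$.

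(c) Altering $\varepsilon n$ of the counts changes the left side of (1) by $O(\varepsilon)$. Omitting regular labels of measure $\varepsilon$ removes mean intensity of integral $\varepsilon$ from the claimed limit, so the right side also changes by $O(\varepsilon)$. Apart from measure $\varepsilon$, the irregular labels have $D(x)$ in a compact null set. By (4), their nodes occupy $o(n)$ values.

(d) Condition on $G_d$. The true allocation is the Poisson allocation conditioned to have sum $J$, an event of probability at least $c/n$. Changing the allocation of one node changes the left side of (1) by $O(1/n)$. By McDiarmid's inequality, a deviation of size $\varepsilon$ from the Poisson mean has probability at most $2e^{-c\varepsilon^2n}$. This remains $o(1)$ after conditioning. ∎

**Lemma A.2 (Pairs of degrees).** Let $S$ be trimmed and $\kappa\ge0$. If $\kappa=0$, assume also that $S$ is scattered. Put $d_v=\deg_{G_d}v+e_v-\lfloor\kappa n\rfloor$, where the $e_v$ are Poisson$(\kappa(n-2))$ and independent of everything else.

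(a) For bounded $h\ge0$ supported on $S$, let $f_h$ be the density of the image of $h(x)\,dx$ under $D$. For two such functions and fixed $j$,
$$nE\big[h(X_1)h'(X_2)\mathbf 1\{d_1-d_2=j\}\big]\to\int f_hf_{h'} .$$

(b) Let $\phi_x$ be probability vectors on a fixed finite set of integers, measurable in $x$. Put $\Lambda_k=\sum_{v:X_v\in S}\phi_{X_v}(k-d_v)$. Then
$$E\int_{\mathbb R}\big(\Lambda_{\lfloor nt\rfloor}-f_S(t)\big)^2dt\to\int_S\sum_i\phi_x(i)^2\,dx .$$

*Proof.* (a) Condition on $X_1=x$ and $X_2=x'$. The edge between nodes 1 and 2 cancels. So $d_1-d_2$ is a sum of $n-2$ i.i.d. steps, with mean $\Delta=D(x)-D(x')$ and second moment $z=\rho(x,x')+2\kappa\ge|\Delta|$.

Pairs with $|\Delta|$ above a small constant contribute exponentially little. For the others, $D(x)$ and $D(x')$ lie on the same side of $1/2$. Since
$$\rho\le\min\{D(x)+D(x'),\,2-D(x)-D(x')\},$$
we then have $\rho\le1-c$. Hence the largest atom of a step is at most $1-cz$. We claim that
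$$nP(d_1-d_2=j\mid x,x')\le C\sqrt{n/z}\;e^{-cn\Delta^2/z}.\tag{5}$$
Split the steps into two halves. On this event, one half deviates from its mean by at least $|j-(n-2)\Delta|/2$. Apply Bernstein's inequality to that half and the Kolmogorov–Rogozin inequality to the other. This gives (5) when $n|\Delta|$ exceeds a constant depending on $j$. Otherwise the exponent is bounded, and Kolmogorov–Rogozin alone suffices.

If $\kappa=0$, Definition 5.2 shows that the right side of (5) has integral $O(\delta^\alpha)$ over $\{\delta/2<z\le\delta\}$, uniformly in $n$. It also shows that $\{z=0\}$ is null. Summing dyadically, the pairs with $z\le\delta$ contribute $O(\delta^\alpha)$. If $\kappa>0$, there are no such pairs for small $\delta$.

Now fix $\delta$. As $f_S$ is bounded, the pairs with $z>\delta$ and $|\Delta|>K/\sqrt n$ contribute arbitrarily little when $K$ is large. On the remaining pairs, the local limit theorem shows that the left side of (5) equals $(1+o(1))g_{z/n}(\Delta)$, where $g_s$ is the $N(0,s)$ density. The kernel $g_{\max(z,\delta)/n}(\Delta)$ obeys the same integral bounds on the discarded pairs. So it suffices to prove
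$$\iint h(x)h'(x')\,g_{\max(z,\delta)/n}(\Delta)\,dx\,dx'\to\int f_hf_{h'} .$$

The function $\rho$ is 1-Lipschitz in each row. Given $\varepsilon>0$, partition $S$ into finitely many cells so that $\max(z,\delta)$ varies by a factor at most $1+\varepsilon$ on each product of cells. On such a product the kernel lies between two Gaussian densities of constant variance $\Theta(1/n)$, up to factors $(1+\varepsilon)^{\pm1/2}$. These densities are approximate identities. Sum over the cells and let $\varepsilon\to0$.

(b) Expanding the square,
$$\frac1nE\sum_k\Lambda_k^2=\int_S\sum_i\phi_x(i)^2dx+(n-1)\sum_{i,i'}E\big[\phi_{X_1}(i)\phi_{X_2}(i');\,X_1,X_2\in S,\ d_1-d_2=i'-i\big].$$
By (a), the second term tends to $\int f_S^2$. The measures $E\Lambda_{\lfloor nt\rfloor}\,dt$ converge weakly to $f_S\,dt$, and their densities are bounded in $L^2$. So the cross term $E\int\Lambda_{\lfloor nt\rfloor}f_S(t)\,dt$ also tends to $\int f_S^2$. ∎

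**Proof of Proposition 2.2.** Condition on the two parts, and let $n_s$ be the number of sparse nodes. The number of joining edges at each of them has mean $J/n_s$ and variance at most $J/n_s$. By Chebyshev's inequality, in expectation at most $J/(\varepsilon n)^2=O(1)$ of these numbers deviate by more than $\varepsilon n$.

For every $K$, the expected number of stars with more than $\varepsilon n$ edges is at most $K+m_s\sum_{j>K}p_j/(\varepsilon n)$. Hence it is $o(n)$. All remaining sparse nodes have degrees in one interval of length $3\varepsilon n$. ∎

## Appendix B: Large joins

Let $\upsilon_\ell$ be the uniform law on $\{0,\dots,\ell-1\}$.

**Lemma B.1 (Smoothing).** Let $S$ be trimmed. Give the nodes with labels in $S$ random integer positions, with counts $N'$, and suppose that
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}E\int_0^1\big(f_S(t)-(\upsilon_\ell*N')_{\lfloor nt\rfloor}\big)_+dt=0.\tag{6}$$
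Add conditionally independent Poisson$(\gamma_n)$ variables to the positions, and subtract a common integer $\gamma_n+O(1)$. If $\gamma_n\to\infty$ in probability and $\gamma_n=O(n)$, the new positions have the Poisson local limit with intensity $f_S(t)$.

*Proof.* The two functions compared in (6) both have expected integral $|S|$ over $\mathbb R$. So (6) also holds with the absolute value, integrated over $\mathbb R$.

Let $\phi$ be the law of the centered noise. The conditional means of the new counts are $\Lambda=\phi*N'$. For fixed $\ell$ we have $\|\phi-\phi*\upsilon_\ell\|_1\to0$. Also, $\phi$ is concentrated on displacements $o(n)$, so $\sum_i\phi(i)f_S(\cdot-i/n)\to f_S$ in $L^1$. Since convolution with $\phi$ is an $L^1$ contraction, it follows that $E\int|\Lambda_{\lfloor nt\rfloor}-f_S(t)|\,dt\to0$. Finally $\max_i\phi(i)\to0$, so (3) and Lemma A.1(a) complete the proof. ∎

**Proof of Theorem 3.1.** By Lemma A.1 we may count only a trimmed set $S$ and use Poisson noise. Put $\kappa=c/2$. When $J\ge cn^2$, split the noise into independent Poisson parts with means $\kappa(n-2)$ and $\gamma_n\ge cn/2$. Add the first part and apply Lemma A.2(b) with $\phi_x=\upsilon_\ell$. The limiting squared error is at most $1/\ell$, which gives (6). Lemma B.1 handles the second part. ∎

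## Appendix C: Joins of any size

**Proof of Proposition 4.2.** Let $V(x)$ be the variation on $[0,x]$, so that $\|W(x,\cdot)-W(x',\cdot)\|_1\le|V(x)-V(x')|$. Then $D=d\circ V$ for a 1-Lipschitz function $d$ on $\mathbb R$. The points where $d'$ is zero or undefined have a null image under $d$. So $d'(V(x))$ exists and is nonzero for almost every regular $x$.

The set where $d'$ exists and is nonzero is a countable union of sets $E$ on which $|d(u)-d(u')|\ge c_E|u-u'|$. For sharp $x$ with $V(x)\in E$, the neighborhood of $x$ is therefore a Lipschitz function $A_t$ of $t=D(x)$.

We extend this function to a strand. Put $A_0=\emptyset$ and $A_1=[0,1]$, and extend to the closure of the domain by completeness. Across a gap $(t_0,t_1)$, add $A_{t_1}\setminus A_{t_0}$ and delete $A_{t_0}\setminus A_{t_1}$, each at a constant rate. This preserves the Lipschitz bound and the identity $|A_t|=t$. ∎

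### C.1 One strand

**Lemma C.1.** Let $(A_t)$ be a strand.

(a) There are right-continuous step functions $h_y:[0,1)\to\{0,1\}$, jointly measurable and each with finitely many jumps, such that for every $t$ we have $h_y(t)=\mathbf 1_{A_t}(y)$ for almost all $y$.

(b) For almost every $t$ the speed exists, and the finite-dimensional distributions of
$$u\mapsto\sum_{v\le n}\big(h_{X_v}(t+u/n)-h_{X_v}(t)\big)$$
converge to those of a two-sided continuous-time random walk $B$. This walk has $B(0)=0$ and makes steps $\pm1$ at rates $\beta_\pm(t)=(\operatorname{sp}(t)\pm1)/2$.

(c) Let $S$ be a trimmed set of labels on the strand. There is a function $\chi:S\to\{0,1\}$ such that, for each $K$,
$$\big|\{(x,x')\in S^2:|D(x)-D(x')|\le K/n,\ W(x,x')\ne\chi(x)\}\big|=o(1/n).$$

*Proof.* (a) By monotone convergence, the variation of $q\mapsto\mathbf 1_{A_q}(y)$ over dyadic $q$ has integral at most $C$ in $y$. So it is finite for almost every $y$. Let $h_y(t)$ be the limit along dyadic $q\downarrow t$. Continuity of the strand in $L^1$ gives the stated identity.

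(b) Let $\beta_\pm$ be the mean measures of the upward and downward jumps of $h_y$, for uniform $y$. Their sum is at most $C$ times Lebesgue measure, and their difference equals Lebesgue measure. So they have bounded densities with $\beta_+(t)-\beta_-(t)=1$.

Consider the jumps that lie within $1/m$ of another jump of the same $h_y$. Their mean measure has a density $\psi_m$. By dominated convergence, $\psi_m\downarrow0$ almost everywhere. Let $t$ be a Lebesgue point of $\beta_\pm$ and of every $\psi_m$, with $\psi_m(t)\to0$.

In a window of length $O(1/n)$ around $t$, the functions $h_y$ that jump more than once carry jump mass $o(1/n)$. Hence a single jump of sign $\pm$, in a given subinterval of length $u/n$, has probability $(\beta_\pm(t)u+o(1))/n$. This gives $\operatorname{sp}=\beta_++\beta_-$. The multinomial Poisson limit gives the walk.

(c) For almost all $(x,x')\in S^2$ we have $W(x,x')=h_x(D(x'))$. Choose a measurable $\delta(x)>0$ such that $h_x$ equals a constant $\chi_+(x)$ on $(D(x),D(x)+\delta(x))$, and a constant $\chi_-(x)$ on $(D(x)-\delta(x),D(x))$.

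We claim that $\chi_+=\chi_-$ almost everywhere. If not, there is a set of positive measure on which $\chi_+$ and $\chi_-$ are different constants and $\delta(x)>\delta_0>0$. As $\nu_S$ has no atoms, a positive measure of pairs from this set satisfy $0<D(x')-D(x)<\delta_0$. For almost all of them,
$$\chi_+=h_x(D(x'))=W(x,x')=W(x',x)=h_{x'}(D(x))=\chi_- ,$$
a contradiction.

Put $\chi=\chi_+$. Almost every pair in the set of (c) has $\delta(x)\le K/n$. Such $x$ have measure $o(1)$. For each of them, the admissible $x'$ have measure $O(1/n)$. ∎

**Lemma C.2.** Let $J=0$, let $S$ be a trimmed set of labels on a strand, and put $\lambda=f_S$. The degrees of the nodes with labels in $S$ have as local limit the boson process with mean $\lambda(t)$ and memory $\theta(t)$.

*Proof.* Fix an interval $I$ and integers $j_1\le\dots\le j_r$. Let $m_n$ be the integral over $t\in I$ of the expected number of tuples of distinct nodes $v_1,\dots,v_r$ with labels in $S$ and $\deg v_i=\lfloor nt\rfloor+j_i$. Then
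$$m_n=(1+o(1))\,n^{r-1}\int_{S^r}E\big[\iota_n\,\mathbf 1\{\deg i-\deg1=j_i-j_1\text{ for all }i\le r\}\mid x_1,\dots,x_r\big]\,dx .$$
Here $\iota_n=n\,|\{t\in I:\lfloor nt\rfloor=\deg1-j_1\}|$ lies in $[0,1]$. It tends to $\mathbf 1_I(D(x_1))$ in probability, unless $D(x_1)$ is an endpoint of $I$.

On $S$ we have $\rho(x,x')\le C|D(x)-D(x')|$. Bernstein's inequality therefore bounds the integrand by
$$C\exp\big(-cn\max_i|D(x_i)-D(x_1)|\big),$$
whether or not the edges among $1,\dots,r$ are counted. At an arbitrarily small cost we may restrict to $|D(x_i)-D(x_1)|\le K/n$. By Lemma C.1(c), outside a set of such tuples of measure $o(n^{1-r})$, we have $\chi(x_i)=W(x_i,x_l)=\chi(x_l)$ for all $i\ne l$. The nodes then span a clique or an independent set, so their mutual edges cancel in the degree differences.

Substitute $D(x_1)=t$ and $D(x_i)=t+u_i/n$, with $u_1=0$. Lemma C.1(b), continuity of translation in $L^1$ and dominated convergence give
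$$m_n\to\int_I\lambda(t)^r\int_{\mathbb R^{r-1}}P\big(B(u_i)=j_i-j_1\text{ for }2\le i\le r\big)\,du\,dt .$$

The walk has drift one, and $\beta_-/\beta_+=\theta$. In positive time it spends expected time $1$ at each level $j\ge0$, and expected time $\theta^{|j|}$ at each level $j<0$. Split the inner integral according to the order of $u_1,\dots,u_r$. By independence of increments it equals
$$\sum_{\pi\in\mathfrak S_r}\ \prod_{i<r}\theta^{(j_{\pi(i)}-j_{\pi(i+1)})_+}.$$

Now apply Foata's fundamental bijection. Cut the word $\pi$ before each left-to-right maximum, and read the pieces as the cycles of a permutation $\sigma$. Each cut removes an ascent, and closing a cycle adds a weak ascent. Both have weight one. Since $\sum_i(j_i-j_{\sigma(i)})=0$, the sum equals
$$\sum_\sigma\prod_i\theta^{(j_i-j_{\sigma(i)})_+}=\sum_\sigma\prod_i\theta^{|j_i-j_{\sigma(i)}|/2}=E\prod_i|\xi_{j_i}|^2 ,$$
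where the last step is Wick's formula.

So, for $t$ uniform on $I$, all joint factorial moments converge to those of the corresponding mixture of boson processes. These moments are at most $r!\,\|\lambda\|_\infty^r$, so they determine the law. Lemma A.1(a) completes the proof. ∎

### C.2 Proof of Theorem 4.3

By Lemma A.1(c), we count only trimmed sets $S_1,\dots,S_q$ assigned to the first $q\ge1$ strands, and a trimmed set $S_0$ of soft labels. Some of these may be empty. We write $\lambda_a$ and $f_0$ for their densities.

We may assume that $\int\min(W(x,y),1-W(x,y))\,dy\ge c$ on $S_0$. Then $\rho\ge c$ on $S_0^2$, so $S_0$ is scattered. Since each label is assigned to its first strand, for almost every $t$,
$$\lambda_a(t)>0\quad\Longrightarrow\quad|A^a_t\triangle A^b_t|>0\ \text{ for all }b<a.\tag{7}$$

Suppose first that $J=0$. A pattern of the total counts is a finite disjoint union of joint patterns of the $q+1$ classes. So it suffices to prove (1) in expectation for a product $F_0F_1\cdots F_q$ of pattern indicators, one for each class. Let $\mu_a(t)$ be the mean of $F_a$ under its claimed limit.

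**Step 1: adding a few nodes.** Fix $s$. Build the graph on $n+qs$ nodes from the graph $G'$ on $n$ nodes by adding $q$ blocks of $s$ nodes, with labels $Y_i$. Omitting the new nodes from the counts, and scaling by $n$ in place of $n+qs$, changes (1) by $o(1)$. We let $n\to\infty$ first and then $s\to\infty$.

Let $Z^a$ be the degree counts of class $a\ge1$ in $G'$, and put $u_a(k)=F_a(Z^a_{k+\cdot})$. A node of this class with label $x$ gains $\sigma_a(D(x))$ neighbors, where
$$\sigma_a(t)=\sum_ih^a_{Y_i}(t)$$
is a step function. By (4), the new value of $F_a$ at $\lfloor nt\rfloor$ is $u_a(\lfloor nt\rfloor-\sigma_a(t))$, outside a set of $t$ of expected measure $o(1)$.

**Step 2: the soft nodes.** Condition on $G'$ and on all labels. The counts of the strands are then fixed, while the gains of the soft nodes are independent. A node labeled $x$ gains a sum of Bernoulli$(W(x,Y_i))$ variables, whose law we call $\phi_x$. By the Kolmogorov–Rogozin inequality,
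$$\varepsilon_s=E\int_{S_0}\max_i\phi_x(i)\,dx\to0\quad\text{as }s\to\infty .$$
Apply (3), and apply Lemma A.2(b) with $\kappa=0$ for each fixed value of the $Y_i$. Together they allow us to replace $F_0$ by $\mu_0(t)$, at a cost $O(\sqrt{\varepsilon_s})+o(1)$.

**Step 3: independence of the strands.** We use the identity
$$\prod_au_a-\prod_a\mu_a=\sum_a\Big(\prod_{b<a}u_b\Big)(u_a-\mu_a)\prod_{b>a}\mu_b ,$$
with indices running from $1$ to $q$. After absorbing deterministic factors into $w$, it remains to bound, for each $a$,
$$T_a=E\int_0^1w(t)\big[u_a(\lfloor nt\rfloor-\sigma_a(t))-\mu_a(t)\big]\prod_{b<a}u_b(\lfloor nt\rfloor-\sigma_b(t))\,dt .$$

Let $\sigma_a^b$ be the contribution of block $b$ to $\sigma_a$. Replace $\lfloor nt\rfloor$ throughout by $\lfloor nt\rfloor+\sum_{b<a}\sigma_b^b(t)$. On each interval where the step functions are constant, this translates $t$ by $O(1/n)$. So $T_a$ changes by $o(1)$.

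After this replacement, the factor $u_b$ does not depend on block $b$. The argument of $u_a$ is $\lfloor nt\rfloor-\sum_b\zeta_b$, where
$$\zeta_b=\sigma_a^b-\sigma_b^b\quad(b<a),\qquad\zeta_b=\sigma_a^b\quad(b\ge a).$$

Fix $t$ and $G'$, and apply the Cauchy–Schwarz inequality once for each block. The application for block $b$ duplicates that block and discards the factors not depending on it, which are bounded by one. This is the box inequality. Averaging over $t$ and $G'$ with Jensen's inequality gives
$$|T_a|^{2^q}\le C\int_0^1E\prod_{\omega\in\{0,1\}^q}\Big[u_a\Big(\lfloor nt\rfloor-\sum_b\zeta_b^{\omega_b}\Big)-\mu_a(t)\Big]dt+o(1),\tag{8}$$
where $\zeta_b^0,\zeta_b^1$ are independent copies of $\zeta_b$.

The offsets take finitely many values and are independent of $G'$. By Lemma C.2, as $n\to\infty$ we may replace $Z^a_{\lfloor nt\rfloor+\cdot}$ in (8) by its boson limit.

If $\lambda_a(t)=0$, the limiting integrand is zero. Otherwise, by (7), each $\zeta_b$ is a sum of $s$ i.i.d. non-constant variables, for almost every $t$. As $s\to\infty$, the distances between the $2^q$ offsets therefore tend to infinity in probability. Since $\theta_a(t)<1$, the Gaussian covariances between the corresponding windows tend to zero. The windows of the boson process become independent, and each factor in (8) has mean zero. By dominated convergence, $\lim_s\limsup_n|T_a|=0$. This proves the theorem for $J=0$.

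**Step 4: the join.** Use Poisson noise, by Lemma A.1(d).

Suppose $\gamma<\infty$. We can couple the noise with i.i.d. Poisson$(\gamma)$ noise so that only $o(n)$ nodes differ. The common shift $\lfloor J/n\rfloor$ is bounded in probability and does not affect (1). Omit the nodes displaced by more than $K$; they form an arbitrarily small proportion when $K$ is large. The conditional probability of a pattern after displacement is then a bounded local function of the counts before displacement. So the limit is the limit for $J=0$ with its points displaced independently. Displacing the points of a Cox process convolves its intensity with the displacement law. This proves part 1.

Suppose $\gamma=\infty$, and let $S=\bigcup_{a\ge0}S_a$. Since $f_S$ is bounded, only finitely many patterns contribute to (6) for each $\ell$. The result for $J=0$ and the ergodic theorem therefore give (6) for the degrees in $G_d$. Lemma B.1 proves part 2. ∎

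## Appendix D: Ties in arbitrary graphons

### D.1 Proof of Theorem 5.1

For a list $\eta$ of labels, define
$$\Gamma_k(\eta)=n\int_SP(\text{a node labeled }x\text{ has exactly }k\text{ neighbors among nodes labeled }\eta)\,dx .$$
If $\eta$ and $\eta'$ differ by inserting or deleting at most $p$ labels, then
$$\Gamma_k(\eta)\le\sum_{|i|\le p}\Gamma_{k+i}(\eta').\tag{9}$$
Write $\eta_p=(X_{p+1},\dots,X_n)$.

**Step 1: the inequality.** Nodes 1 and 2 tie exactly when they have equally many neighbors among the other nodes. Given $\eta_2$, their labels and their edges to those nodes are independent. Hence
$$\tau_n(S)=E\int_0^1\Gamma_{\lfloor nt\rfloor}(\eta_2)^2\,dt .$$
The measures $E\Gamma_{\lfloor nt\rfloor}(\eta_2)\,dt$ converge weakly to $\nu_S$. For continuous $g\ge0$, the inequality $\Gamma^2\ge2g\Gamma-g^2$ gives $\liminf\tau_n(S)\ge2\int gf_S-\int g^2$. Taking the supremum over $g$ proves the first claim.

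Now suppose $\tau_n(S)\to\int f_S^2<\infty$. The densities above are bounded in $L^2$, so $\nu_S=f_S\,dt$ and they converge weakly in $L^2$. Expanding the square,
$$E\int_0^1\big(\Gamma_{\lfloor nt\rfloor}(\eta_2)-f_S(t)\big)^2dt\to0 .$$
Translations and dilations are continuous in $L^2$. Applying this with $n-p+2$ nodes therefore gives the same conclusion for $\Gamma_{\lfloor nt\rfloor+j}(\eta_p)$, for all fixed $p$ and $j$.

Let $T$ be independent of the graph and uniform on a set of positive measure where $f_S$ is bounded. Put $K=\lfloor nT\rfloor$. Call a list $\eta$ *flat* if
$$|\Gamma_{K+j}(\eta)-f_S(T)|\le\varepsilon_n\quad\text{for all }|j|\le1/\varepsilon_n .$$
Choose $\varepsilon_n\to0$ so slowly that, for each fixed $p$, the list $\eta_p$ is flat with probability tending to one.

**Step 2: adding nodes of degree near $K$ preserves flatness.** Fix $r$, $L$ and a set $B\subseteq\{1,\dots,r\}$ of size $p$. Let $\mathcal E_B$ be the event that each node of $B$ has its label in $S$ and has between $K-L$ and $K+L$ neighbors among $r+1,\dots,n$. Write $\eta_r\cup X_B$ for the list enlarged by the labels of $B$. We claim that
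$$n^pP\big(\mathcal E_B,\ \eta_r\text{ flat},\ \eta_r\cup X_B\text{ not flat}\big)\to0.\tag{10}$$

Work in the graph on $B\cup\{r+1,\dots,n\}$. Let $Q$ count the sets of $p$ nodes that satisfy the first two conditions in (10) relative to the remaining nodes. By exchangeability, the left side of (10) is at most $C\,E[Q;\text{ the whole list is not flat}]$. By Cauchy–Schwarz it suffices to show that $EQ^2=O(1)$.

Suppose two sets are counted, and let $V$ be their union. By (9), the list outside $V$ satisfies $\Gamma_{K+j}\le C$ for $|j|\le L+p$. Each node of $V$ has its label in $S$, and its number of neighbors outside $V$ is within $L+p$ of $K$. Given $T$ and such an outside list, these $|V|$ events are independent, and each has probability $O(1/n)$. There are $O(n^i)$ pairs of sets whose union has size $i$. So $EQ^2=O(1)$, and (10) follows.

**Step 3: factorial moments.** We condition on $\eta_0$ being flat, an event whose probability tends to one. The joint factorial moment at $K+j_1,\dots,K+j_r$ is then
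$$(1+o(1))\,n^rP\big(X_i\in S\text{ and }\deg i=K+j_i\text{ for }i\le r;\ \eta_0\text{ flat}\big).$$
We may replace "$\eta_0$ flat" by "$\eta_r$ flat" at a cost $o(1)$. One direction is (10). In the other, (9) bounds the error by $C\,P(\eta_r\text{ not flat})$.

For a graph $H$ on $\{1,\dots,r\}$ and $l\in\mathbb Z^r$, let $m(H,l)$ be $n^r$ times the probability that:

* $\eta_r$ is flat;
* the nodes $1,\dots,r$ have labels in $S$ and span $H$;
* node $i$ has $K+l_i$ neighbors among $r+1,\dots,n$, for each $i\le r$.

The moment equals $\sum_Hm\big(H,(j_i-\deg_Hi)_i\big)+o(1)$. On the other hand,
$$\sum_Hm(H,0)=E\big[\Gamma_K(\eta_r)^r;\ \eta_r\text{ flat}\big]\to Ef_S(T)^r .$$
In Step 4 we show that changing one coordinate of $l$ by one changes $m(H,l)$ by $o(1)$. It follows that every factorial moment of order $r$ tends to $Ef_S(T)^r$. The method of moments and Lemma A.1(a) then give the theorem.

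**Step 4: moving one degree.** By symmetry, consider the first coordinate. Given $T,X_2,\dots,X_n$ and a set $A\subseteq\{2,\dots,r\}$, let $a_j^A$ be $n$ times the conditional probability of the following event: node 1 has its label in $S$, has $K+j$ neighbors among $r+1,\dots,n$, and has neighborhood $A$ within $\{2,\dots,r\}$.

Let $\mathsf s$ be the shift $(\mathsf sa)_j=a_{j-1}$. For $B'\subseteq\{2,\dots,r\}$,
$$\Gamma_{K+\cdot}(\eta_r\cup X_{B'})=\sum_A\mathsf s^{|A\cap B'|}a^A .$$
Put $b^B=\sum_{A\supseteq B}a^A$. Taking the alternating sum over $B'\subseteq B$ gives
$$(\mathsf s-1)^{|B|}\,b^B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\Gamma_{K+\cdot}(\eta_r\cup X_{B'}).\tag{11}$$

Suppose all the lists $\eta_r\cup X_{B'}$ are flat. For $|j|\le1/\varepsilon_n$ we then have $0\le b_j^B\le\Gamma_{K+j}(\eta_r)\le C$. For $B\ne\emptyset$, the right side of (11) is $O(\varepsilon_n)$ on the same range. Every pointwise subsequential limit of $b^B$ is therefore a bounded polynomial on $\mathbb Z$, hence a constant. For $B=\emptyset$ this follows directly from flatness. By compactness, for fixed $j$, we have $b^B_j-b^B_{j+1}\to0$ uniformly over such configurations. By inclusion–exclusion the same holds for each $a^A$.

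Let $A$ be the neighborhood of 1 in $H$. Then
$$m(H,l)-m(H,l+e_1)=n^{r-1}E\big[a^A_{l_1}-a^A_{l_1+1};\ \mathcal F\big],$$
where $\mathcal F$ is the event that $\eta_r$ is flat and the nodes $2,\dots,r$ satisfy their conditions. We have $n^{r-1}P(\mathcal F)=O(1)$, and the integrand is bounded on $\mathcal F$. It is $o(1)$ when all the lists are flat.

It remains to consider the part of $\mathcal F$ where some $\eta_r\cup X_B$ is not flat. Drop the conditions on the edges among $2,\dots,r$. Given $T$ and a flat $\eta_r$, each of these nodes outside $B$ independently contributes a factor $O(1/n)$. By (10), this part has probability $o(n^{1-r})$. ∎

**Proof of Corollary 5.3.** Subsets of scattered sets are scattered. By Lemma A.1(c), it suffices to count a trimmed scattered set $S$. Lemma A.2(a), with $\kappa=j=0$ and $h=h'=\mathbf 1_S$, gives $\tau_n(S)\to\int f_S^2$. Apply Theorem 5.1. ∎

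### D.2 Proof of Proposition 5.4

(a) Condition on the labels and edges of the graph on $3,\dots,n$, and let $N'$ be its degree counts. The numbers of neighbors of nodes 1 and 2 in this graph are independent, with a common law $(\pi_k)_{0\le k\le n-2}$. If both equal $k$, the two nodes tie, and their degree class has size at most
$$b_k=2+N'_{k-2}+N'_{k-1}+N'_k+N'_{k+1}.$$
We have $\sum_{k=0}^{n-2}b_k\le6(n-1)$. Also, $n-R_n$ is the sum over ordered tied pairs of the reciprocal of their class size. By Cauchy–Schwarz,
$$E(n-R_n)\ge n(n-1)\,E\sum_k\frac{\pi_k^2}{b_k}\ge\frac{n(n-1)}{6(n-1)}=\frac n6 .$$

(b) Let $\mathcal G$ be the set of even measurable functions $g:\mathbb R/\mathbb Z\to[0,1]$, with the metric $\sup_k|\hat g(k)-\hat g'(k)|$. It is complete, by weak* compactness. Define
$$W_g(x,y)=\begin{cases}g(2x-2y),&x,y<1/2,\\ \mathbf 1\{x+y>1\},&\text{otherwise.}\end{cases}$$
The metric bounds the operator norm of $W_g-W_{g'}$, and hence its cut norm. The probability of each $n$-node graph is continuous in the cut norm (Lovász 2012, Chapter 10). So $ER_n$ is continuous on $\mathcal G$.

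Put $b=\hat g(0)/2\le1/2$. Then $D(x)=x+b$ for $x<1/2$, and $D(x)=x$ for $x>1/2$. The labels above $1/2$ lie on one strand. Corollary 4.4 gives the limit of $ER_n/n$ for two classes of $g$.

* If $0<g<1$, the labels below $1/2$ are soft. The limit is $\frac14+(1-e^{-1})\frac{1-b}2$.
* If $g$ is a $\{0,1\}$-valued step function, they lie on a strand. Their rows differ from those of the upper labels, because they miss part of $(1/2,1)$. The limit is $\frac14+\frac12\cdot\frac{1-b}2$.

The first class is clearly dense. For the second, approximate $g$ in $L^1$ by an even step function with $2m$ equal steps. Round each symmetric pair of steps independently to 0 or 1, preserving its mean. The error in the $k$th Fourier coefficient is a sum of $m$ independent centered terms of size $O(\min(1/m,1/|k|))$. The fourth moments of these errors sum over $k$ to $O(1/m)$. So the second class is also dense.

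Suppose $ER_n/n$ converged for every $g\in\mathcal G$. By Baire's theorem, the limit function would have a point of continuity. But $b$ is continuous, and on the two dense classes the formulas differ by at least $(\frac12-\frac1e)/4$. This is a contradiction. ∎
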